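\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Non-Binary Deletion Channels with Delayed Feedback: Exact Capacity in Two Regimes and Large-Alphabet Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain exact capacity formulas for the $q$-ary i.i.d.\ deletion channel whose transmitter learns the fate of each symbol $\Delta$ channel uses after sending it. Let $d$ be the deletion probability. The capacity $C_{q,\Delta}(d)$ equals the erasure capacity for $\Delta=1$ and tends to the ordinary deletion capacity as $\Delta\to\infty$. To our knowledge it has not been determined for any delay in between. For every $q\geq2$ and $\Delta\geq2$ with $\tau=(\Delta-1)(1-d)\leq1/8$, we prove that $C_{q,\Delta}(d)\leq(1-d)\ln(1+(q-1)e^{-h})$, where $h$ is the entropy of a $\Bin(\Delta-1,1-d)$ variable, and that equality holds if and only if $\tau(1+(q-1)e^{-h})\leq d$. For $\Delta=2$, $d\leq1/10$ and every $q$, we express the capacity exactly through the free energy of an explicit Potts chain. For arbitrary fixed $d$ and $\Delta$, we determine it to within $O(1/q)$. The first two results include the binary channel.
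\end{abstract}

\section{Introduction}
A link that drops packets and keeps the remaining ones in order is a deletion channel over a non-binary alphabet~\cite{DG}. If each $q$-ary symbol is lost independently with probability $d$, a receiver that knew the positions of the losses could decode at the erasure rate $(1-d)\ln q$. The basic question is how much of this rate must be spent on synchronization. Rahmati and Duman~\cite{RD} split the $2K$-ary channel into $K$ parallel binary channels and a sequence of labels, and showed that the cost is at least as large as in the binary case. Its exact value is not known for any alphabet.

Packet links usually also carry acknowledgments. If these arrive at once, synchronization costs nothing, because the transmitter can repeat each symbol until it gets through. In practice they arrive after further packets have been sent. In this paper we study the channel in which the fate of a symbol becomes known to the transmitter $\Delta$ channel uses later, while the receiver sees only the surviving symbols. Its capacity $C_{q,\Delta}(d)$ moves from the erasure capacity to the ordinary deletion capacity $C_q(d)$ as $\Delta$ grows.

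Our main result is a closed form that applies to every delay, provided that few symbols survive per round trip. Let $\tau=(\Delta-1)(1-d)$ and let $h$ be the entropy of the binomial law $\Bin(\Delta-1,1-d)$. We show that
\[
C_{q,\Delta}(d)=(1-d)\ln\bigl(1+(q-1)e^{-h}\bigr)\qquad\text{if }\ \tau\leq\min\Bigl\{\frac18,\frac1{q+1}\Bigr\},
\]
and for $\tau\leq1/8$ we find exactly the alphabet sizes for which this formula holds. The converse rests on a sharp entropy inequality: when $\tau\leq1/8$, every transmission strategy leaves at least $h$ nats of noise entropy in the output for each run that it produces, up to a bounded total error.

Two further results cover other parameters. For all fixed $d$ and $\Delta$,
\[
C_{q,\Delta}(d)=(1-d)\ln q-H_b(d)+\frac{1-d}{1-d^\Delta}H_b(d^\Delta)+O(1/q),
\]
where $H_b$ is the binary entropy function. For $\Delta=2$ and $d\leq1/10$ we obtain an exact formula for every $q$. We do not determine $C_q(d)$ itself for any fixed $q$.

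Section~\ref{sec:prev} reviews related results. Section~\ref{sec:prelim} defines the channel and describes it one received symbol at a time. The closed form is proved in Section~\ref{sec:main}, the large-alphabet result in Section~\ref{sec:large}, and the formula for delay two in Section~\ref{sec:two}. Section~\ref{sec:impl} gives consequences and examples, and Section~\ref{sec:concl} concludes.

\section{Previous Works}\label{sec:prev}
The coding theorem for deletion channels without feedback is due to Dobrushin~\cite{Dob}, and the bounds on their capacity are surveyed in~\cite{CR}. In the binary case there is an expansion for small $d$~\cite{KM}, and a recent preprint brackets the capacity to within a hundredth of a bit~\cite{Pap}. For general alphabets, Diggavi and Grossglauser~\cite{DG} proved lower bounds which imply $C_q(d)\geq(1-d)\ln q-H_b(d)$. Large alphabets are studied in~\cite{MTL} and finite block lengths in~\cite{TNB}. The upper bound of~\cite{RD} is $C_{2K}(d)\leq C_2(d)+(1-d)\ln K$. That immediate feedback restores the erasure capacity is noted, e.g., in~\cite{WL}. We are not aware of a capacity result for deletions with delayed feedback.

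The closest exact results concern finite-state channels with feedback. Permuter, Cuff, Van Roy and Weissman~\cite{PCVW} gave a capacity formula for unifilar channels and solved the trapdoor channel. Sharov and Roth~\cite{SR} found the feedback capacity of the binary generalized Ising channel in closed form over a range of its parameter. Ising channels with larger alphabets are treated in~\cite{ASP}, and finite-state channels with delayed feedback in~\cite{HSPK}. In all these models each input produces one output.

For $\Delta=2$, particular transmission rules turn the deletion channel into such a model. The rule used in Section~\ref{sec:main} gives a generalized Ising channel, so for $q=\Delta=2$ our achievability part falls within the setting of~\cite{SR}. The rule used in Section~\ref{sec:two} gives a biased trapdoor channel. A converse for the deletion channel has to cover all other rules as well. For $\Delta>2$ it also has to handle symbols in flight that the message and the output do not determine.

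We borrow several known devices: run-length coding as used for sticky channels~\cite{Mit}, Muroga's idea of inverting a channel to realize a chosen output law~\cite{Mur}, and the description of a non-binary channel by parallel subchannels and labels~\cite{RD}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Channel Model}
Entropies are in nats. The alphabet has $q\geq2$ symbols and $0<d<1$. We write
\[
p=1-d,\qquad m=\Delta-1,\qquad \tau=mp,\qquad h=H(\Bin(m,p)),
\]
and note that $d^m\geq1-\tau$. Unless stated otherwise, $\Delta\geq2$. We write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$.

Let $D_1,D_2,\dots$ be i.i.d.\ bits with $P(D_t=1)=p$. The symbol $x_t$ sent in slot $t$ is \emph{delivered} if $D_t=1$ and is deleted otherwise. A \emph{strategy} is a sequence of maps $x_t=f_t(D_1,\dots,D_{t-\Delta})$. A code assigns a strategy to each value of a uniform message $W$, which is independent of the $D_t$. The decoder sees the concatenation of the symbols delivered in the first $N$ slots, with no timing information. The capacity $C_{q,\Delta}(d)$ is the supremum of the rates per slot at which the average error probability can be made to vanish.

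\subsubsection*{The Channel Seen from One Delivery to the Next}
Let a strategy run forever. Denote the delivery slots by $T_1<T_2<\cdots$, and put $Y_j=x_{T_j}$ and $Y^n=(Y_1,\dots,Y_n)$. Set $T_0=0$ and let $Y_0$ be a fixed symbol. Let $\F_j$ be the $\sigma$-field generated by $T_1,\dots,T_j$.

The \emph{plan} after the $j$-th delivery is the sequence $a=(a_1,a_2,\dots)$ in which $a_i$ is the symbol that would be sent in slot $T_j+i$ if all slots after $T_j$ were deleted. It is $\F_j$-measurable. The gap $G=T_{j+1}-T_j$ is independent of $\F_j$, with $P(G=i)=w_i=pd^{i-1}$. The transmitter cannot react to the next delivery during the $m$ slots that follow it. Hence
\begin{equation}\label{eq:plan}
x_{T_j+i}=a_i\quad\text{for }1\leq i\leq G+m,\qquad\text{and in particular }Y_{j+1}=a_G .
\end{equation}
The next lemma allows us to measure rates per delivered symbol.

\begin{lemma}\label{lem:rate}
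We have $C_{q,\Delta}(d)\leq p\limsup_{n}\frac1n\sup I(W;Y^n)$, where the supremum is over all codes. If $e^{n\rho}$ messages can be decoded from $Y^n$ with vanishing error probability, then $C_{q,\Delta}(d)\geq p\rho$.
\end{lemma}
\begin{IEEEproof}
Extend a code of length $N$ and rate $r$ arbitrarily beyond slot $N$, and let $n=\lceil(p+\varepsilon)N\rceil$. With probability tending to one, the received word is determined by $Y^n$ and its own length, which has $N+1$ possible values. If the error probability vanishes, Fano's inequality gives $(1-o(1))Nr\leq I(W;Y^n)+\ln(N+1)+\ln2$. This proves the first claim. The second follows from $T_n/n\to1/p$.
\end{IEEEproof}

We will also use the Gibbs inequality: for any real function $U$,
\begin{equation}\label{eq:gibbs}
H(Y^n)+\E\,U(Y^n)\leq\ln\sum_{y^n}e^{U(y^n)},
\end{equation}
with equality when the law of $Y^n$ is proportional to $e^U$.

\subsection{Discussion on the Extreme Delays}
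For $\Delta=1$, retransmission achieves $p\ln q$. At the other end,
\begin{equation}\label{eq:limit}
C_q(d)\leq C_{q,\Delta}(d)\leq C_q(d)+\frac{\ln(\Delta+1)}{\Delta}.
\end{equation}
To see the upper bound, cut time into blocks of $\Delta$ slots and show the receiver the output of each block separately. The input of a block is independent of the deletions in that block. The usual converse for memoryless channels with feedback therefore bounds $C_{q,\Delta}(d)$ by the normalized capacity of one block. This exceeds $C_q(d)$ by at most $\ln(\Delta+1)/\Delta$~\cite[Sec.~2]{CR}.

\section{A Closed Form for Every Delay at High Deletion Probability}\label{sec:main}
Suppose the transmitter repeats a symbol until it knows that enough copies have arrived. The $m$ copies still in flight then lengthen the received run by a $\Bin(m,p)$ number of symbols. The following theorem says when this way of using the channel, with a suitable law for the run lengths, meets a general upper bound.

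\begin{theorem}\label{thm:main}
Let $q\geq2$, $\Delta\geq2$ and $\tau=(\Delta-1)(1-d)\leq1/8$. Put $\lambda=1/(1+(q-1)e^{-h})$. Then
\begin{equation}\label{eq:main}
C_{q,\Delta}(d)\leq(1-d)\ln\bigl(1+(q-1)e^{-h}\bigr),
\end{equation}
with equality if and only if $\tau\leq d\lambda$. In particular, equality holds if also $\tau\leq1/(q+1)$.
\end{theorem}

For the converse we fix one strategy and bound its output entropy from below. This takes three lemmas, in all of which $\tau\leq1/8$. They use the elementary facts (E1)--(E4) of Appendix~\ref{app:facts}. By (E4), $h<0.393$.

Define the \emph{echo} $Z_j$ and the \emph{impurity} $\phi_j$ of the $j$-th delivery by
\[
Z_j=\max\{k\geq0:\ Y_j=\dots=Y_{j+k},\ T_{j+k}\leq T_j+m\},\qquad
\phi_j=\frac1m\bigl|\{1\leq i\leq m:\ x_{T_j+i}\neq Y_j\}\bigr|.
\]
Thus $Z_j$ is the extension of the current run caused by symbols already in flight, and $\phi_j$ is $\F_j$-measurable. A strategy can reduce the noise in a run by starting it with positive impurity. To do so it must begin sending a new symbol and then abandon it without having seen an acknowledgment. We measure these two effects by
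\begin{equation}\label{eq:defs}
\xi_j=\E[\phi_{j+1};\,Y_{j+1}\neq Y_j],\qquad
V_j=\frac1m\sum_{i=1}^m\sum_{k\geq0}w_{k+\Delta}\,P\bigl(a_{k+i}\notin\{Y_j,a_{k+\Delta}\}\bigr),
\end{equation}
where $a$ is the plan after the $j$-th delivery. We will show that the second effect adds more entropy than the first removes.

\begin{lemma}\label{lem:echo}
Let $A\in\F_j$ have positive probability. Given $A$, the probability mass function (pmf) of $Z_j$ is nonincreasing, and
\[
h-(1+\tau)h\,\E[\phi_j\mid A]\leq H(Z_j\mid A)\leq h .
\]
\end{lemma}
\begin{IEEEproof}
The event $\{Z_j\geq k\}$ lies in $\F_{j+k}$, and $Z_j\geq k+1$ requires in addition that $T_{j+k+1}-T_{j+k}\leq m$. Hence $P(Z_j\geq k+1\mid A)\leq\tau P(Z_j\geq k\mid A)$. Since $\tau\leq1/2$, the pmf is nonincreasing.

The echo is at most the number of deliveries in the $m$ slots after $T_j$. Given $A$, this number is $\Bin(m,p)$, whose pmf is nonincreasing because $\tau\leq d$. The upper bound follows from (E1).

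For the lower bound, condition further on $T_1,\dots,T_j$. Among the next $m$ slots, the $m\phi_j$ slots that do not carry $Y_j$ are all deleted with probability at least $1-\tau\phi_j$. In that case $Z_j$ is $\Bin(m-m\phi_j,p)$, with entropy at least $(1-\phi_j)h$ by (E2). Conditioning does not increase entropy, and $(1-\tau\phi_j)(1-\phi_j)\geq1-(1+\tau)\phi_j$.
\end{IEEEproof}

\begin{lemma}\label{lem:step}
For every $j\geq0$,
\[
H(Y^{j+1},Z_{j+1})-H(Y^j,Z_j)\geq h\,P(Y_{j+1}\neq Y_j)-(1+\tau)h\,\xi_j+0.6\,V_j .
\]
\end{lemma}
\begin{IEEEproof}
The left side equals $H(Y_{j+1},Z_{j+1}\mid Y^j)-H(Z_j\mid Y^j)$. It is therefore enough to prove the inequality given each value of $Y^j$. We fix such a value and suppress the conditioning, also in $\xi=\xi_j$ and $V=V_j$. Write $u=Y_j$, $Y=Y_{j+1}$, $Z=Z_j$, $Z'=Z_{j+1}$ and $\phi'=\phi_{j+1}$. Let $b$ be a most likely value of $Y$ among the symbols other than $u$, and put
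\[
\alpha=P(Y=u,\,G\leq m),\quad \epsilon=P(Y=u,\,G>m),\quad \delta=P(Y\neq u),\quad \eta=P(Y\notin\{u,b\}).
\]
Then $\alpha+\epsilon+\delta=1$ and $\alpha\leq\tau$.

We first bound $V$. Fix $i$ in~\eqref{eq:defs} and note that $w_{k+\Delta}\leq w_{k+i}$. The part of the inner sum in which $a_{k+\Delta}=u$ is at most $\sum_kw_{k+\Delta}P(a_{k+\Delta}=u)=\epsilon$. It is also at most $\sum_kw_{k+i}P(a_{k+i}\neq u)\leq\delta$. In the remaining part, $a_{k+i}$ and $a_{k+\Delta}$ differ from $u$ and from each other, so one of them lies outside $\{u,b\}$. That part is at most $2\eta$. Thus
\begin{equation}\label{eq:V}
V\leq\min(\epsilon,\delta)+2\eta .
\end{equation}

By the chain rule,
\[
H(Y,Z')-H(Z)=\Gamma+\delta H(Y\mid Y\neq u)+\sum_{v\neq u}P(Y=v)H(Z'\mid Y=v),
\]
where
\[
\Gamma=H_b(\delta)+(1-\delta)H(Z'\mid Y=u)-H(Z).
\]
The middle term is at least $2\eta\ln2\geq1.2\eta$ by (E3). The last sum is at least $h\delta-(1+\tau)h\xi$ by Lemma~\ref{lem:echo}. In view of~\eqref{eq:V}, it remains to show that $\Gamma\geq0.6\min(\epsilon,\delta)$.

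\emph{Case 1: $\delta\geq0.4$.} The event $\{Z\geq1\}$ equals $\{Y=u,\,G\leq m\}$ and lies in $\F_{j+1}$. On this event $Z-1\leq Z'$, and the conditional pmf of $Z'$ is nonincreasing by Lemma~\ref{lem:echo}. Using (E1) and then the concavity of entropy, we get
\[
H(Z)-H_b(\alpha)=\alpha H(Z\mid Z\geq1)\leq\alpha H(Z'\mid Z\geq1)\leq(1-\delta)H(Z'\mid Y=u).
\]
Hence $\Gamma\geq H_b(\alpha+\epsilon)-H_b(\alpha)$. Here $\alpha\leq1/8$ and $\alpha+\epsilon\leq0.6$. The slope of a chord of $H_b$ is nonincreasing in each endpoint, so
\[
\Gamma\geq\frac{H_b(0.6)-H_b(1/8)}{0.6-1/8}\,\epsilon\geq0.62\,\epsilon .
\]

\emph{Case 2: $\delta<0.4$.} By~\eqref{eq:plan} and $w_i=d^{-r}w_{i+r}$,
\[
\E[\phi';\,Y=u]\leq\frac1m\sum_{r=1}^m\sum_{i\geq1}w_iP(a_{i+r}\neq u)\leq d^{-m}\delta\leq\frac{\delta}{1-\tau}.
\]
Lemma~\ref{lem:echo} gives $(1-\delta)H(Z'\mid Y=u)\geq h(1-\delta)-\frac{1+\tau}{1-\tau}h\delta$ and $H(Z)\leq h$. Also $H_b(\delta)\geq\delta H_b(0.4)/0.4\geq1.68\,\delta$. Therefore
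\[
\Gamma\geq H_b(\delta)-\frac{2h}{1-\tau}\,\delta\geq(1.68-0.9)\,\delta\geq0.6\,\delta ,
\]
which completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
Let $\Xi=\sum_{j=0}^{n-1}\xi_j$ and $\Sigma=\sum_{j=0}^{n-1}V_j$. Then $(1-\tau)\,\Xi\leq\tau+d^{-m}\Sigma$.
\end{lemma}
\begin{IEEEproof}
Say that slot $t$ \emph{opens a run} if $t=T_l$ for some $1\leq l\leq n$ with $Y_l\neq Y_{l-1}$. Call a pair of slots $(t,t')$ \emph{bad} if $t$ opens a run, $t<t'\leq t+m$ and $x_{t'}\neq x_t$. The expected number of bad pairs is $m\Xi$.

For a bad pair put $s=t'-\Delta$, so that $s<t\leq s+m$. If $s<0$, both slots are among the first $m$, and the expected number of such pairs is at most $m^2p=m\tau$. If $s\geq0$, let $j$ satisfy $T_j\leq s<T_{j+1}$. Then $j\leq n-1$, and there are two possibilities.

Suppose first that $x_t=Y_j$. Since $t$ opens a run, some slot strictly between $s$ and $t$ delivers a symbol other than $Y_j$. The first such slot $t_0$ opens a run. Thus $(t_0,t)$ is a bad pair with $D_t=1$, and it accounts for at most $m$ pairs $(t,t')$. Whether $(t_0,t)$ is bad depends only on $D_1,\dots,D_{t-1}$. The expected number of pairs of this kind is therefore at most $m\cdot p\cdot m\Xi=m\tau\Xi$.

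Suppose next that $x_t\neq Y_j$. Write $s=T_j+k$ and $t=s+i$, with $k\geq0$ and $1\leq i\leq m$. Since $G\geq k+1$, \eqref{eq:plan} gives $x_t=a_{k+i}$ and $x_{t'}=a_{k+\Delta}$. Hence $a_{k+i}\notin\{Y_j,a_{k+\Delta}\}$. Given $\F_j$, the probability that the $k$ slots after $T_j$ are deleted and slot $T_j+k+i$ is delivered is $pd^k=d^{-m}w_{k+\Delta}$. Summing over $i$, $k$ and $j$ bounds the expected number of these pairs by $md^{-m}\Sigma$.

Adding the three bounds and dividing by $m$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Converse.} Let $R(y^n)$ be the number of indices $1\leq j\leq n$ with $y_j\neq y_{j-1}$. Sum Lemma~\ref{lem:step} over $0\leq j<n$. Since $H(Z_n\mid Y^n)\leq h$, we obtain
\[
H(Y^n)+h\geq h\,\E R(Y^n)-(1+\tau)h\,\Xi+0.6\,\Sigma .
\]
By Lemma~\ref{lem:count},
\[
(1+\tau)h\,\Xi\leq h+\frac{(1+\tau)h}{(1-\tau)^2}\,\Sigma\leq h+\frac{72}{49}\cdot0.393\,\Sigma\leq h+0.58\,\Sigma .
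\]
Every strategy therefore satisfies
\begin{equation}\label{eq:runs}
H(Y^n)\geq h\,\E R(Y^n)-2h+0.02\,\Sigma .
\end{equation}
The function $Q(y^n)=\lambda^ne^{-hR(y^n)}$ is the law of the Markov chain that repeats its last symbol with probability $\lambda$ and otherwise moves to a uniformly chosen different symbol. For a code, let $P_{Y^n}$ be the output law averaged over the message. Its entropy is $n\ln(1/\lambda)+h\,\E R(Y^n)-D(P_{Y^n}\|Q)$. Applying~\eqref{eq:runs} to each message gives
\begin{equation}\label{eq:conv}
I(W;Y^n)\leq n\ln(1/\lambda)+2h-D(P_{Y^n}\|Q)-0.02\,\overline\Sigma ,
\end{equation}
where $\overline\Sigma\geq0$ is the average of $\Sigma$ over the messages. Lemma~\ref{lem:rate} now gives~\eqref{eq:main}.

\emph{Achievability for $\tau\leq d\lambda$.} A codeword is a sequence of pairs $(u_r,L_r)$ with $L_r\geq1$ and $u_r\neq u_{r-1}$. The transmitter sends $u_r$ until $L_r$ of these transmissions have been acknowledged, and then moves on to $u_{r+1}$. The $r$-th received run consists of $L_r+Z^{(r)}$ copies of $u_r$, where the $Z^{(r)}$ are i.i.d.\ $\Bin(m,p)$. No run disappears. We thus have a memoryless channel that conveys the difference $u_r-u_{r-1}\bmod q$ without error and adds binomial noise to $L_r$.

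Choose the differences uniformly among the $q-1$ nonzero values. Choose the lengths independently, with generating function
\[
\E z^{L}=\frac{(1-\lambda)z}{(1-\lambda z)(d+pz)^m}
=\frac{(1-\lambda)z}{d^m}\exp\Bigl(\sum_{k\geq1}\frac{\lambda^k+m(-p/d)^k}{k}\,z^k\Bigr).
\]
Since $m(p/d)^k\leq(\tau/d)^k\leq\lambda^k$, all coefficients are nonnegative. The series converges for $|z|<1/\lambda$ and equals $1$ at $z=1$, so it defines a probability law with exponential tails.

The received run length is then geometric, with mean $1/(1-\lambda)$ and entropy $H_b(\lambda)/(1-\lambda)$. Random coding achieves any rate below $H_b(\lambda)/(1-\lambda)-h+\ln(q-1)$ per run. By the law of large numbers, this corresponds to
\[
H_b(\lambda)+(1-\lambda)\ln\bigl((q-1)e^{-h}\bigr)=\ln(1/\lambda)
\]
per delivered symbol, where we used $(q-1)e^{-h}=(1-\lambda)/\lambda$. Lemma~\ref{lem:rate} gives equality in~\eqref{eq:main}.

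The necessity of $\tau\leq d\lambda$ is proved in Appendix~\ref{app:nec}. Finally, if $\tau\leq1/(q+1)$, then $\tau/\lambda\leq q\tau\leq1-\tau\leq d$.\hfill$\Box$

\section{Large Alphabets}\label{sec:large}
For a large alphabet a duplicated symbol is expensive, and it is better to keep $\Delta$ different symbols in flight. The channel then splits into $\Delta$ parallel subchannels, one for each residue of the slot number, and the remaining cost is that of their labels. Let
\[
g_i=\frac{w_i}{1-d^\Delta}\quad(1\leq i\leq\Delta),\qquad
\sigma_\Delta=H(g_1,\dots,g_\Delta)=\frac{H_b(d)}{1-d}-\frac{H_b(d^\Delta)}{1-d^\Delta}.
\]
Here $(g_i)$ is the law of $G$ modulo $\Delta$. The last equality holds because the remainder and the quotient of $G-1$ on division by $\Delta$ are independent, and the quotient is geometric with ratio $d^\Delta$.

\begin{theorem}\label{thm:large}
Let $q\geq2$, $\Delta\geq2$ and $0<d<1$, and put $\beta=\frac dp\ln(e/g_\Delta)$. Then
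\[
(1-d)(\ln q-\sigma_\Delta)\leq C_{q,\Delta}(d)\leq(1-d)\bigl(\ln(q-1+e^\beta)-\sigma_\Delta\bigr).
\]
For fixed $d$ and $\Delta$, the two sides differ by $O(1/q)$.
\end{theorem}

The converse uses the following bound on the entropy of the next delivered symbol.

\begin{lemma}\label{lem:major}
For a fixed sequence $a$, let $B$ be the set of positions $i$ such that $a_i=a_{i'}$ for some $i'$ with $i-m\leq i'<i$. Put $w(B)=\sum_{i\in B}w_i$. Then $H(a_G)\geq\sigma_\Delta-w(B)\ln(e/g_\Delta)$.
\end{lemma}
\begin{IEEEproof}
Take any $k\leq\Delta$ symbols. In each block $\{l\Delta+1,\dots,(l+1)\Delta\}$, at most $k$ positions outside $B$ carry one of them. As $w_i$ decreases with $i$, the total probability of these symbols is at most $g_1+\dots+g_k+w(B)$. Put $\varepsilon=\min\{w(B),1-g_1\}$. It follows that the law $\mu$ of $a_G$ is weakly submajorized by $(g_1+\varepsilon,g_2,\dots,g_\Delta,0,\dots)$.

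The function $\chi(x)=\max\{0,x\ln(x/g_\Delta)\}$ is convex and nondecreasing, with slope at most $\ln(e/g_\Delta)$ on $[0,1]$. Sums of convex nondecreasing functions preserve weak submajorization~\cite{MOA}. Hence
\[
\ln\frac1{g_\Delta}-H(a_G)\leq\sum_v\chi(\mu_v)\leq\sum_{i=1}^\Delta\chi(g_i)+\varepsilon\ln\frac e{g_\Delta}
=\ln\frac1{g_\Delta}-\sigma_\Delta+\varepsilon\ln\frac e{g_\Delta},
\]
which gives the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:large}}
Fix a message and consider the plan after the $j$-th delivery. For each $i\in B$ choose one $i'$ as in Lemma~\ref{lem:major}. The next two deliveries occur at offsets $i'$ and $i$ with probability $p^2d^{i-2}=(p/d)w_i$. In that case they carry the same symbol, by~\eqref{eq:plan}. Thus $P(Y_{j+2}=Y_{j+1}\mid\F_j)\geq(p/d)\,w(B)$, and Lemma~\ref{lem:major} gives
\[
H(Y^n\mid W)\geq\sum_{j=0}^{n-1}H(Y_{j+1}\mid W,\F_j)\geq n\sigma_\Delta-\beta-\beta\sum_{j=1}^{n-1}P(Y_{j+1}=Y_j).
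\]
Apply~\eqref{eq:gibbs} with $U$ equal to $\beta$ times the number of equal adjacent pairs. This yields
\[
I(W;Y^n)\leq\ln q+(n-1)\ln(q-1+e^\beta)-n\sigma_\Delta+\beta ,
\]
and Lemma~\ref{lem:rate} gives the upper bound.

For the lower bound, let each codeword consist of $\Delta$ independent uniform strings of length $n$. Slot $t$ carries the first undelivered symbol of string $t\bmod\Delta$. This is a valid strategy, since the previous slot used by that string was $t-\Delta$. The output $Y^n$ interleaves prefixes of the strings according to the labels $T_j\bmod\Delta$. The increments of the labels are i.i.d.\ with entropy $\sigma_\Delta$. With probability tending to one, the label sequence therefore lies in a fixed set of size at most $e^{n(\sigma_\Delta+\varepsilon)}$.

The decoder looks for the unique codeword that produces $Y^n$ under some label sequence in this set. A given wrong codeword does so under a given label sequence with probability $q^{-n}$. By the union bound, every rate below $\ln q-\sigma_\Delta$ per delivered symbol is achievable.\hfill$\Box$

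\section{Delay Two at Low Deletion Probability}\label{sec:two}
For $\Delta=2$ and small $d$, the gap in Theorem~\ref{thm:large} can be closed for every alphabet. Assume $d<1/2$, note that $\sigma_2=H_b(d/(1+d))$, and put $\theta=d/p<1$ and $J=\sigma_2/p$. Define
\[
U_n(y^n)=J\sum_{1\leq i<j\leq n}(-\theta)^{j-i-1}\mathbf 1\{y_i=y_j\},\qquad
\Psi_q(d)=\lim_{n\to\infty}\frac1n\ln\sum_{y^n}e^{U_n(y^n)} .
\]
This is the free energy of a $q$-state Potts chain whose interaction decays geometrically and alternates in sign. The coefficients of the terms that cross any cut of the chain have absolute sum at most $J/(1-\theta)^2$, so the limit exists.

\begin{theorem}\label{thm:two}
For all $q\geq2$ and $0<d<1/2$,
\[
C_{q,2}(d)\leq(1-d)\Bigl(\Psi_q(d)-H_b\bigl(\tfrac d{1+d}\bigr)\Bigr),
\]
and equality holds for $d\leq1/10$.
\end{theorem}

Let $S_j=x_{T_j+1}$ be the symbol in flight after the $j$-th delivery. By~\eqref{eq:plan}, $S_j=a_1$ and $(Y_{j+1},S_{j+1})=(a_G,a_{G+1})$. The next lemma bounds the noise in terms of the events $S_j\neq Y_j$, and shows that their frequency can be read from the output.

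\begin{lemma}\label{lem:two}
(i) Every fixed sequence $a$ satisfies $H(a_G)\geq\sigma_2P(a_G\neq a_{G+1})$.

(ii) For $\Delta=2$ and $d<1/2$, every strategy, and hence every mixture of strategies, satisfies
\[
\Bigl|\sigma_2\sum_{j=1}^nP(S_j=Y_j)-\E\,U_n(Y^n)\Bigr|\leq\frac{\sigma_2}{1-\theta}.
\]
\end{lemma}
\begin{IEEEproof}
(i) Let $v$ be a most likely value of $a_G$ and let $x=P(a_G\neq v)$. Then $P(a_{G+1}\neq v)\leq x/d$, so $P(a_G\neq a_{G+1})\leq\min\{1,x(1+d)/d\}$. By (E3), $H(a_G)\geq H_b(\min\{x,1/2\})$. If $x\leq d/(1+d)$, this is at least $\sigma_2x(1+d)/d$ by concavity. Otherwise it is at least $\sigma_2$.

(ii) For every symbol $v$ we have $P(a_G=v)=p\,\mathbf 1\{a_1=v\}+d\,P(a_{G+1}=v)$. Condition on $\F_j$ and take $v=Y_i$ with $i\leq j$. Averaging gives
\[
P(S_j=Y_i)=\frac1pP(Y_{j+1}=Y_i)-\theta P(S_{j+1}=Y_i).
\]
Iterating from $j=i$, we obtain
\[
P(S_i=Y_i)=\frac1p\sum_{j=i+1}^n(-\theta)^{j-i-1}P(Y_j=Y_i)+(-\theta)^{n-i}P(S_n=Y_i).
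\]
Multiplying by $\sigma_2$ and summing over $i$ proves the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:two}}
By Lemma~\ref{lem:two}, every code satisfies
\[
H(Y^n\mid W)\geq\sum_{j=0}^{n-1}H(Y_{j+1}\mid W,\F_j)\geq\sigma_2\sum_{j=1}^nP(S_j\neq Y_j)\geq n\sigma_2-\E\,U_n(Y^n)-O(1).
\]
Inequality~\eqref{eq:gibbs} and Lemma~\ref{lem:rate} give the upper bound.

Now let $d\leq1/10$. We use only plans of the form $(s,b,s,b,\dots)$, where $s=S_j$. The new symbol $b=X_{j+1}$ is first sent in slot $T_j+2$, when $Y^j$ is known to the transmitter. The pair $(Y_{j+1},S_{j+1})$ equals $(s,b)$ with probability $1/(1+d)$ and $(b,s)$ with probability $d/(1+d)$.

This is a finite-state channel with feedback. It is unifilar, meaning that the new state is a function of the old state, the input and the output. It is also strongly connected, since every state can be reached from every other. For such a channel with a known initial state, the feedback capacity is~\cite[Sec.~IV]{PCVW}
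\begin{equation}\label{eq:fsc}
\lim_{n\to\infty}\frac1n\max_{\{P(X_j\mid S_{j-1},Y^{j-1})\}}\ \sum_{j=1}^nI(X_j,S_{j-1};Y_j\mid Y^{j-1}).
\end{equation}
In our channel $X_j\neq S_{j-1}$ if and only if $S_j\neq Y_j$. By Lemma~\ref{lem:two}(ii), the sum in~\eqref{eq:fsc} equals
\[
H(Y^n)-\sigma_2\sum_{j=1}^nP(S_j\neq Y_j)=H(Y^n)+\E\,U_n(Y^n)-n\sigma_2+O(1).
\]
We may use a random initial state, since revealing it changes this quantity by at most $\ln q$. By the equality case of~\eqref{eq:gibbs} and Lemma~\ref{lem:rate}, it suffices to find an input under which $Y^n$ has the law $Q\propto e^{U_n}$.

We construct the conditional laws $\pi_j(\cdot\mid y^j)$ of the states backwards, starting from the uniform law $\pi_n$. For $j<n$ and fixed $y^j$, put
\begin{align*}
M(s,b)&=Q(s\mid y^j)\,\pi_{j+1}(b\mid y^js),\qquad P_j(s,b)=\frac{M(s,b)-d\,M(b,s)}{1-d},\\
\pi_j(s\mid y^j)&=\sum_bP_j(s,b)=(1+\theta)\,Q(s\mid y^j)-\theta\sum_bQ(b\mid y^j)\,\pi_{j+1}(s\mid y^jb).
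\end{align*}
Each of $M$, $P_j$ and $\pi_j$ sums to one. We check that $P_j$ is nonnegative.

Exchanging two symbols throughout $y_{j+1},\dots,y_n$ changes only the terms of $U_n$ that cross the cut after position $j$. Any two values of $Q(\cdot\mid y^j)$ therefore have ratio at most $\exp(J/(1-\theta)^2)$. This is less than $1.54$, because $\theta\leq1/9$ and $J<0.339$. Thus $qQ(s\mid y^j)\in[0.64,1.54]$. Backward induction gives $q\pi_j\in[0.5,1.7]$, since
\[
0.64-\frac{1.7-0.64}{9}>0.5\qquad\text{and}\qquad1.54+\frac{1.54-0.5}{9}<1.7 .
\]
Consequently $q^2M\in[0.32,2.62]$, and $P_j>0$ for $d\leq1/10$.

Draw $S_0$ from $\pi_0$. In state $s$ after the output $y^j$, choose the input $b$ with probability $P_j(s,b)/\pi_j(s\mid y^j)$. If $S_j$ has the conditional law $\pi_j$, then $(Y_{j+1},S_{j+1})$ has the conditional law
\[
\frac{P_j(s,b)+d\,P_j(b,s)}{1+d}=M(s,b).
\]
By forward induction, $Y^n$ has the law $Q$.\hfill$\Box$

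\section{Some Implications}\label{sec:impl}
As an example of Theorem~\ref{thm:main}, take $d=0.99$ and $\Delta=11$, so that $\tau=0.1$ and $h\approx0.3333$. For $q=2,4,8$ the capacity is approximately $0.780$, $1.655$ and $2.589$ bits per delivered symbol, against erasure values of $1$, $2$ and $3$ bits. At these parameters~\eqref{eq:main} is an equality for $q\leq13$ and is strict for $q\geq14$. In the binary case, the whole range $\tau\leq1/8$ has capacity above $0.74(1-d)$ bits. Without feedback, the capacity at such $d$ is at most $0.4143(1-d)$ bits~\cite{RDnote}.

Theorem~\ref{thm:large} gives the least overhead of synchronization on a link with long packets. Writing the subchannel label into each packet costs $\ln\Delta$ per delivered packet. The theorem shows that, as $q\to\infty$, the amount that is necessary and sufficient is $\sigma_\Delta$, which stays below $H_b(d)/(1-d)$ for all delays. The gain over the rate $(1-d)\ln q-H_b(d)$ of~\cite{DG} tends to $(1-d)H_b(d^\Delta)/(1-d^\Delta)$. It is positive for every finite delay and decays exponentially in $\Delta$.

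The formula in Theorem~\ref{thm:two} can be evaluated to any precision. Dropping the interactions at distance greater than $k$ changes $\Psi_q(d)$ by at most $J\theta^k/(1-\theta)$. What remains is the logarithm of the largest eigenvalue of a $q^k\times q^k$ transfer matrix. For $k=1$ this is $\ln(q-1+e^J)$, which gives
\[
C_{q,2}(d)=(1-d)\ln q-\Bigl(1-\frac1q\Bigr)H_b(d)+O(d^2\ln^2d)\qquad\text{as }d\to0 .
\]
Thus one slot of additional delay already creates a loss of order $d\ln(1/d)$ relative to the erasure channel. By~\eqref{eq:limit}, the upper bounds in all three theorems also apply to $C_q(d)$.

\section{Conclusions}\label{sec:concl}
We have determined the capacity of the $q$-ary deletion channel with delayed feedback in two regimes. The first consists of all delays and alphabets with $\tau\leq\min\{1/8,d\lambda\}$, where it is optimal to send one run at a time. The second is $\Delta=2$ with $d\leq1/10$, where two interleaved retransmission processes are optimal for every alphabet. For all fixed $d$ and $\Delta$, $\Delta$ interleaved processes are optimal to within $O(1/q)$. The exact capacity at the remaining parameters is open. By~\eqref{eq:limit}, a complete solution would include the deletion channel without feedback.

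\appendices
\section{Elementary Entropy Bounds}\label{app:facts}
The following facts are standard. The argument for (E2) goes back to~\cite{KV}, and the second bound in (E3) to~\cite{HR}.

(E1) \emph{If $A\leq B$ are bounded nonnegative integer random variables and the pmf $P_B$ of $B$ is nonincreasing, then $H(A)\leq H(B)$.} Indeed, $H(A)\leq\E[-\ln P_B(A)]\leq\E[-\ln P_B(B)]$.

(E2) \emph{For $0\leq k\leq m$, $H(\Bin(k,p))\geq(k/m)h$.} Let $B_k=D_1+\dots+D_k$. The increment $H(B_{k+1})-H(B_k)$ equals $I(D_1;B_{k+1})$, which is nonincreasing in $k$ by data processing. Thus $H(B_k)$ is concave in $k$ and vanishes at $k=0$.

(E3) \emph{If $x=1-\max_vP(A=v)$, then $H(A)\geq H_b(\min\{x,1/2\})$ and $H(A)\geq2x\ln2$.} For $x\leq1/2$ we have $H(A)\geq H_b(x)\geq2x\ln2$. For $x\geq1/2$ we have $H(A)\geq-\ln(1-x)\geq2x\ln2\geq\ln2$, because $-\ln(1-x)/x$ is increasing.

(E4) \emph{If $\tau\leq1/8$, then $h<0.393$.} Among laws on the nonnegative integers with mean $\tau$, the geometric law has the largest entropy. Hence $h\leq(1+\tau)\ln(1+\tau)-\tau\ln\tau$. The right side increases with $\tau$ and equals $0.3924\ldots$ at $\tau=1/8$.

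\section{Necessity of the Condition $\tau\leq d\lambda$}\label{app:nec}
Suppose that $\tau\leq1/8$ and that equality holds in~\eqref{eq:main}. By Lemma~\ref{lem:rate} and~\eqref{eq:conv}, there are codes, along a sequence $n\to\infty$, with $D(P_{Y^n}\|Q)=o(n)$ and $\overline\Sigma=o(n)$. Here $Q$ is the Markov law of Section~\ref{sec:main}. By Lemma~\ref{lem:count}, the average of $\Xi$ over the messages is also $o(n)$. Below, probabilities are averaged over the message and over a uniform index $j\in\{1,\dots,n-2\}$. Put
\[
\rho_1=P(Y_{j-1}\neq Y_j\neq Y_{j+1}),\qquad \rho_2=P(Y_{j-1}\neq Y_j=Y_{j+1}\neq Y_{j+2}).
\]

Under $Q$, the indicators of the events $Y_j\neq Y_{j-1}$ are i.i.d.\ with mean $1-\lambda$. Divergence from a product law is superadditive and convex. The averaged law of three consecutive indicators therefore has divergence at most $3D(P_{Y^n}\|Q)/(n-2)$ from the product law. Hence
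\begin{equation}\label{eq:freq}
\rho_1\to(1-\lambda)^2,\qquad\rho_2\to\lambda(1-\lambda)^2 .
\end{equation}

Fix $K\geq m$. Call $j$ \emph{regular} if its plan satisfies $a_i\in\{Y_j,a_{i+1}\}$ for all $m\leq i\leq K$. For each message and each $j$, the terms with $i=m$ in~\eqref{eq:defs} bound the probability that $j$ is not regular by $mV_j/w_{K+1}$. Thus $j$ and $j+1$ are both regular with probability $1-o(1)$. Similarly, the bound on $\Xi$ gives $P(Y_j\neq Y_{j-1},\,\phi_j>0)=o(1)$.

For $k\geq0$, let $E_k$ be the event that $Y_j\neq Y_{j-1}$ and $a_1=\dots=a_{m+k}=Y_j\neq a_{m+k+1}$. On $E_k$, the run can have length one only if the next $m+k$ slots are deleted. Therefore
\[
\rho_1\leq o(1)+\sum_{k\geq0}P(E_k)\,d^{m+k}.
\]
Let $E_k'\subset E_k$ be the event that exactly one of these $m+k$ slots is delivered and that it is among the last $m$. The events $E_k'$ are disjoint, and $P(E_k')=P(E_k)\,mp\,d^{m+k-1}$. Their union has probability at least $(\tau/d)\rho_1-o(1)$.

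Suppose that $E_k'$ occurs, that $j$ and $j+1$ are regular, and that $i=T_{j+2}-T_j\leq K$. Then $Y_{j+1}=Y_j$, and both $i$ and $G+m$ are at least $m+k+1$. Put $b=a_{m+k+1}\neq Y_j$. Regularity of $j$ gives $a_l=b$ for $m+k+1\leq l\leq K$. If $i\leq G+m$, then $Y_{j+2}=b$ by~\eqref{eq:plan}. Otherwise the $m$-th entry of the next plan is $a_{G+m}=b$, and regularity of $j+1$ again gives $Y_{j+2}=b$. In both cases the run has length two. We conclude that
\[
\rho_2\geq\frac\tau d\,\rho_1-P(T_2>K)-o(1).
\]
Letting $n\to\infty$ and then $K\to\infty$, and using~\eqref{eq:freq}, we obtain $\lambda\geq\tau/d$.\hfill$\Box$

\end{document}
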